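# More Concepts, Fewer Classes: A Sharp Threshold for Self-Supervised Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution Matching (DM) learns an augmentation-invariant encoder whose output follows a reference distribution with $K'$ orthogonal parts, read as concepts. A larger $K'$ is meant to reveal finer classes. We show that, at the population optimum and with the reference enforced, it eventually does the opposite. Our limit theorem shows that, for linear augmentations with distinct ranges, the optimal loss converges as $K'\to\infty$ to an explicit number, the same for every positive data density. For a natural family of random crops, every asymptotically optimal concept assignment depends on a single pixel of the view. Our threshold theorem describes how the classes disappear in a Gaussian mixture. DM distinguishes exactly the groups of the class partition $\mathsf P$ that maximizes $(n-1)|\mathsf P|-2K'\beta(\mathsf P)$, where $\beta(\mathsf P)$ is the Bayes error of predicting the group from one crop and $n$ is a constant of the crop geometry. For two balanced classes, the error jumps from $0$ to $1/2$ at $K'\sim(n-1)/(2\beta)$. On the same data, a covariance constraint achieves error at most $7\beta$ in every dimension at least the number of classes.

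# 1 Introduction

Most images come without labels, and self-supervised learning is the standard way of putting them to use. An encoder is trained to give similar outputs on two augmented views of one image, and a simple classifier is then fitted on top of it. Since a constant encoder is perfectly invariant, a second ingredient is needed. Common choices are negative samples (HaoChen et al., 2021) and covariance constraints (Ermolov et al., 2021).

Jiao et al. (2025) proposed a more explicit ingredient. Their method, Distribution Matching (DM), pushes the law of the representation toward a reference made of $K'$ tight, mutually orthogonal parts. They call $K'$ the concept number, and expect that raising it within some range resolves finer classes, so that "dog" splits into "black dog" and "orange dog". In their CIFAR-100 ablation, linear accuracy rises from 49.83% at $K'=64$ to 64.49% at $K'=384$, and is 63.87% at $K'=512$. Their theory takes $K'$ equal to the number $K$ of classes.

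Surplus concepts look harmless, because each class could simply be subdivided. But the parts are orthogonal, so two views are rewarded only when their concepts agree exactly. A concept that records the class together with something else loses its whole reward whenever one view misjudges the class. This leads to our question: **which classes do the optimal concepts keep apart, and how does the answer change as the concept number grows?**

## 1.1 Contributions

- We determine the limit of the optimal DM loss as $K'\to\infty$, for any positive data density and any finite family of linear augmentations with distinct ranges. It is the value of a combinatorial problem on the augmentations alone. When that problem has a unique solution, we identify the variables on which optimal concepts can depend (Theorem 1).
- For a Gaussian mixture under random cropping, we find the $1/K'$ term of the optimal loss and the class information carried by every near-minimizer (Theorem 2). The thresholds have exact constants. As $K'$ grows, DM merges the classes, starting with the finest distinctions.
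- We show that a covariance constraint loses no class on the same data (Proposition 1). The loss of classes is therefore due to the reference.

## 1.2 Related works

The guarantees of Jiao et al. (2025), and of the flow-based variant of Jiao et al. (2026), take $K'=K$. A later version of the former paper adds a conditional treatment of $K'>K$. These analyses assume a correspondence between classes and reference parts, whereas we determine when one exists. Assran et al. (2023) show that a uniform cluster prior is harmful on imbalanced data. Our effect also occurs for balanced classes.

The closest phenomenon is feature suppression (Chen et al., 2021). Saunshi et al. (2022) construct uninformative minimizers of contrastive losses when views of different images do not overlap. Xue et al. (2023) prove suppression for minimum-norm linear minimizers, and identify a larger embedding dimension as a remedy. Here suppression holds for all near-minimizers over unrestricted encoders, and it is caused by enlarging the representation.

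Our reduction links DM to agreeing on common randomness without communication (Gács and Körner, 1973; Bogdanov and Mossel, 2011; Chan et al., 2014), where hypercontractivity is a standard tool. Hashing a shared coordinate recalls MinHash (Broder, 1997). That literature studies how likely agreement can be. We also need to know what the optimal strategies reveal about a latent label.

# 2 Methodology

Write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, $e_z$ for the standard basis vectors and $\Phi$ for the standard normal distribution function. An image $X\in\mathbb R^d$ has a label $Y\in[K]$, with $p_k=\mathbb P(Y=k)>0$. The subscript in $\mathbb P_k$ and $\mathbb E_k$ denotes conditioning on $Y=k$. Two augmentations $A,A'$ are drawn uniformly from $\{A_1,\dots,A_M\}$, independently of each other and of $(X,Y)$. They give the views $V=A(X)$ and $V'=A'(X)$.

## 2.1 Distribution Matching

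Let $c_1,\dots,c_{K'}\in\mathbb R^{d^*}$ be orthonormal and let $0\le\epsilon<1$. The reference $\mathbb P_{\mathcal R}$ is the law of $(c_z+\epsilon U)/\|c_z+\epsilon U\|$, where $z$ is uniform on $[K']$ and $U$ is an independent uniform unit vector. An encoder is a measurable map $f$ into the unit sphere of $\mathbb R^{d^*}$, and $\mathbb P_f$ is the law of $f(V)$. The DM loss is

$$
\mathcal L(f)=\mathcal L_{\rm align}(f)+\lambda\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R}),\qquad
\mathcal L_{\rm align}(f)=\mathbb E\|f(V)-f(V')\|^2,
$$

where $\mathcal W$ is the Mallows (1-Wasserstein) distance with Euclidean cost. Put $\mathcal L^*=\inf_f\mathcal L(f)$. Throughout, $\lambda>4$ is fixed. By Lemma 1 below, this is enough to enforce the reference.

## 2.2 Concepts

The *concept* of a view is the index $Z_f$ of the center nearest to $f(V)$, with ties broken by a fixed rule. We measure its usefulness by

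$$
\mathrm{Err}(f)=\min_{\psi:[K']\to[K]}\mathbb P\{\psi(Z_f)\ne Y\}.
$$

If $\epsilon=0$ and $f$ matches the reference, then $f(V)=c_{Z_f}$, so this is the error of the best probe of any kind. Our statements do not concern the residual $f(V)-c_{Z_f}$, in which an arbitrarily small perturbation of $f$ can store a predicted label.

A *balanced labeling* is a map $g$ from views to $[K']$ such that $g(V)$ is uniform. Its agreement is $a(g)=\mathbb P\{g(V)=g(V')\}$. Let $a^*$ be the supremum of $a(g)$ over balanced labelings.

**Lemma 1.** *Suppose the law of $V$ has no atoms. Then $|\mathcal L^*-2(1-a^*)|\le2\lambda\epsilon$. For every encoder $f$ there is a balanced labeling $g$ with*

$$
2\{a^*-a(g)\}+\frac{\lambda-4}{\sqrt2}\,\mathbb P\{Z_f\ne g(V)\}\le\mathcal L(f)-\mathcal L^*+4\lambda\epsilon .
$$

The proof is in Section B.1.

## 2.3 Random Cropping

Fix $J\ge2$ and put $n=J^2$. The image has pixels $X_v\in\mathbb R^q$, indexed by $v\in[(J+1)\ell-1]^2$. We use all of its $\ell\times\ell$ crops,

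$$
S_t=t+\{0,\dots,\ell-1\}^2,\qquad t\in[J\ell]^2 .
$$

Pixels outside the crop are set to zero, so a view amounts to the pair $(t,X_{S_t})$. Remark 1 treats crops whose position is discarded.

We call the $n$ pixels in $\{\ell,2\ell,\dots,J\ell\}^2$ *anchors*. Each crop contains exactly one anchor $u(t)$. Each pixel lies in at most a fraction $1/n$ of the crops, with equality for anchors. In particular, no pixel is common to all crops.

**Lemma 2.** *If $[Jr]^2$ is partitioned into sets $I$ of sup-norm diameter less than $r$, then $\sum_I|I|^2\le nr^4$. Equality holds only for the standard tiling by $r\times r$ squares.*

*Proof.* Each $I$ lies in an $r\times r$ square, so $\sum|I|^2\le r^2\sum|I|=nr^4$. Equality forces every $I$ to be a full square. The squares meeting the bottom row are then the $J$ standard ones. Remove them and repeat. $\square$

# 3 Theoretical Guarantee

## 3.1 Limit Theorem

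We first keep the data and the augmentations fixed, and let $K'\to\infty$.

**Assumption 1.** $X$ has an almost everywhere positive density on $\mathbb R^d$. The maps $A_1,\dots,A_M$ are linear and nonzero, and have distinct ranges.

This covers any family of distinct zero-padded crops or masks. For nonempty $I\subseteq[M]$, define the *core* $C_I=\bigcap_{m\in I}(\ker A_m)^\perp$, with orthogonal projection $\Pi_I$. It consists of the linear measurements of $X$ that every view in $I$ can make. Call a partition $\Sigma$ of $[M]$ *admissible* if each of its blocks has a nonzero core, and set

$$
\kappa=\max_{\Sigma\text{ admissible}}\ \sum_{I\in\Sigma}\Big(\frac{|I|}{M}\Big)^2. \tag{1}
$$

**Theorem 1.** *Suppose Assumption 1 holds, and let $K'\to\infty$ and $\epsilon\to0$.*

*(i) We have $\mathcal L^*\to2(1-\kappa)$.*

*(ii) Suppose (1) has a unique maximizer $\Sigma^*$, and let $f=f_{K'}$ satisfy $\mathcal L(f)-\mathcal L^*\to0$. Then there are functions $h_I=h_{I,K'}$ such that*

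$$
\mathbb P\{Z_f=h_I(\Pi_IX)\mid A=A_m\}\to1\qquad\text{for all }m\in I\in\Sigma^* .
$$

*Consequently $\liminf\mathrm{Err}(f)\ge\sum_{I\in\Sigma^*}\frac{|I|}M\beta_I$, where $\beta_I$ is the Bayes error of predicting $Y$ from $\Pi_IX$.*

The proof is in Section B.2. For the crops of Section 2.3, Lemma 2 with $r=\ell$ gives $\kappa=1/n$. The unique maximizer groups the crops by anchor, and its cores are single pixels. Thus, for every positive density, the optimal concepts eventually classify no better than the anchor pixel does, however well a whole crop determines the class.

## 3.2 Threshold Theorem

Theorem 1 does not say when the classes are lost, or in what order. We answer both questions in a model where a single pixel is nearly uninformative, while a crop can be highly informative.

**Assumption 2.** The augmentations are the crops of Section 2.3, and $X_v=b_v+\theta_Y+\xi_v$. The background $(b_v)$ and the class means $\theta_1,\dots,\theta_K$ are deterministic. The $\xi_v$ are independent standard Gaussian vectors in $\mathbb R^q$, independent of $Y$.

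**Assumption 3.** We consider a sequence of problems with $J,K,q,p_1,\dots,p_K$ fixed. With $\Delta=\max_{k,l}\|\theta_k-\theta_l\|$,

$$
K'\to\infty,\qquad \ell\to\infty,\qquad \epsilon=o(1/K'),\qquad \Delta\to0,\qquad \log(1+\ell\Delta)=o(\log K').
$$

The last condition is mild, since the transitions occur when $\ell\|\theta_k-\theta_l\|$ is about $\sqrt{8\log K'}$.

For a partition $\mathsf P$ of $[K]$ into groups, let $\beta(\mathsf P)$ be the Bayes error of predicting the group of $Y$ from one view. Define

$$
\mathrm{score}(\mathsf P)=(n-1)|\mathsf P|-2K'\beta(\mathsf P).
$$

**Theorem 2.** *Suppose Assumptions 2 and 3 hold.*

*(i) The optimal loss is*

$$
\mathcal L^*=2-\frac2n-\frac{2}{nK'}\Big\{\max_{\mathsf P}\mathrm{score}(\mathsf P)+o(1)\Big\}.
$$

*(ii) Suppose a fixed partition $\mathsf P^*$ satisfies $\liminf\{\mathrm{score}(\mathsf P^*)-\mathrm{score}(\mathsf P)\}>0$ for all $\mathsf P\ne\mathsf P^*$. Let $f$ be any sequence of encoders with $\mathcal L(f)\le\mathcal L^*+o(1/K')$. Then the total variation distance between the laws of $Z_f$ under $\mathbb P_k$ and $\mathbb P_l$ tends to $0$ if $k$ and $l$ lie in the same group of $\mathsf P^*$, and to $1$ otherwise. In particular,*

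$$
\mathrm{Err}(f)\to1-\sum_{G\in\mathsf P^*}\max_{k\in G}p_k .
$$

The proof is in Section C. To see where the score comes from, let the concept consist of an estimated group and a hash of the anchor pixel. With probability $1/n$, two crops share an anchor. They then agree unless one misjudges the group, which has probability about $2\beta(\mathsf P)$. Otherwise they agree only by chance, with probability about $|\mathsf P|/K'$. The reward for recording classes therefore decays like $1/K'$, while the price stays fixed. The main work is to show that no other encoder does better, even by correlating the mistakes of overlapping crops.

Write $\beta$ for the Bayes error of predicting $Y$ itself from one view. Write $\mu_k$ for the density of the pixels of a fixed crop in class $k$.

**Corollary 1.** *Suppose Assumptions 2 and 3 hold and $\mathcal L(f)\le\mathcal L^*+o(1/K')$.*

*(a) Let $K=2$. If $\limsup K'\beta<(n-1)/2$, then $\mathrm{Err}(f)\to0$. If $\liminf K'\beta>(n-1)/2$, then $\mathrm{Err}(f)\to\min(p_1,p_2)$.*

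*(b) Suppose $\ell^2\|\theta_k-\theta_l\|^2/(8\log K')\to\rho_{kl}\in[0,\infty]\setminus\{1\}$ for all $k\ne l$. Then Theorem 2(ii) applies, and the groups of $\mathsf P^*$ are the connected components of the graph with edges $\{kl:\rho_{kl}<1\}$.*

*(c) Suppose $K'\int\min(p_k\mu_k,p_l\mu_l)\to w_{kl}<\infty$ for all $k\ne l$. Let $\mathrm{cut}_w(\mathsf P)$ be the total weight of the unordered pairs separated by $\mathsf P$. If $\mathrm{cut}_w(\mathsf P)-\frac{n-1}2|\mathsf P|$ has a unique minimizer, then Theorem 2(ii) applies with $\mathsf P^*$ equal to that minimizer.*

The quantity $\ell^2\|\theta_k-\theta_l\|^2/8$ is the Chernoff information between two classes in one crop. Part (b) therefore says that DM performs single-linkage clustering of the classes at height $\log K'$. The problem in (c) is the optimal attack problem of Cunningham (1985). Multiplying $K'$ by a growing constant scales up $w$, and the solutions then form the nested, coarsening principal sequence of partitions of Narayanan (1991).

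For comparison, we replace the reference by a covariance constraint.

**Proposition 1.** *Suppose Assumption 2 holds and $d^*\ge K$. Then $\mathcal L_{\rm align}$ attains its minimum over $\mathbb R^{d^*}$-valued maps with $\mathbb Ef(V)f(V)^\top=I_{d^*}$. Every minimizer admits a linear probe with error at most $7\beta$.*

**Remark 1.** Theorem 2 applies to any class of encoders whose infimum is within $o(1/K')$ of $\mathcal L^*$. By Section B.1, it suffices that the class approximate each encoder $c_g$, with $g$ balanced, to within $o(1/K')$ in $L^1$. There are two useful cases.

- Lipschitz encoders with a sufficiently large constant, depending on the problem, qualify. Approximate the indicators of $\{g=z\}$ by a Lipschitz partition of unity, and normalize.
- Encoders that see the contents of a crop but not its position qualify whenever the position can be decoded with error probability $o(1/K')$. Nearest-mean decoding achieves this if $\log K'=o(\ell^2)$ and the class-conditional mean contents at different positions are at distance at least $c\ell$, for a fixed $c>0$. Its error is then at most $Kn\ell^2e^{-c^2\ell^2/8}$.

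# 4 Example: Coarser-Grained Concept

Take four equally likely classes: black dog, orange dog, black cat and orange cat. Place their means at the corners of a rectangle, with one axis for coat and one for species. Let $\beta_1$ and $\beta_2$ be the single-crop Bayes errors for coat and species, with $\beta_1\to0$ and $\beta_2=o(\beta_1)$. Take $J=2$, so that $n=4$.

Along a subsequence on which $K'\beta_1$ converges, Corollary 1(c) applies. The two coat edges have weight $\lim K'\beta_1/2$ and all other edges have weight $0$. A coat edge is cut if its weight is below $3/2$ and is not cut if its weight is above $3/2$. If instead $K'\beta_1\to\infty$, only the species partition and the trivial partition compete, with scores $6-2K'\beta_2$ and $3$. This gives Table 1.

| Concept number | Distinctions retained | Limit of $\mathrm{Err}(f)$ |
|---|---|---|
| $K'<3/\beta_1$ | species and coat | $0$ |
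| $3/\beta_1<K'<3/(2\beta_2)$ | species only | $1/2$ |
| $K'>3/(2\beta_2)$ | none | $3/4$ |

Table 1: Optimal concepts under Assumption 3. Each inequality is to hold with a fixed multiplicative margin. Under the covariance constraint, the error tends to $0$ in every row.

# 5 Outlook

Our results concern the population optimum with an enforced reference. The experiments of Jiao et al. (2025) use $\lambda=1$, a fixed network, and features taken before the projection head, so we do not claim to explain their accuracy at $K'=512$. Three questions remain open. First, for small $\lambda$ the optimal encoder may stay away from the reference, and the thresholds may change. Second, when the position of a crop cannot be inferred, anchors must be selected from the image content, and we do not know the optimal rule. Third, a reference made of several independent groups of concepts would reward partial agreement. It would be useful to know whether this prevents the loss of classes.

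# A Notation List

| Symbol | Description | Reference |
|---|---|---|
| $Z_f$, $\mathrm{Err}(f)$ | concept and its classification error | Section 2.2 |
| $a(g)$, $a^*$ | agreement and optimal agreement | Section 2.2 |
| $S_t$, $u(t)$, $n$ | crop, its anchor, number of anchors | Section 2.3 |
| $\beta(\mathsf P)$ | single-view Bayes error for the groups of $\mathsf P$ | Section 3.2 |
| $\pi_k$, $\chi$, $\mathcal E$ | label law in class $k$, chance agreement, deficit | Section C.2 |
| $\mathcal T_o$, $C_t$, $\langle\cdot\rangle$ | thinned crop family, core, average | Section C.3 |
| $\nu$ | weights of the class partitions used by $g$ | Section C.3 |

# B Limit Theorem

## B.1 Proof of Lemma 1

Let $\mathbb P_0$ be the uniform law on the centers. A reference point lies within $2\epsilon$ of its center, so $\mathcal W(\mathbb P_0,\mathbb P_{\mathcal R})\le2\epsilon$. For balanced $g$, the encoder $c_g$ has alignment loss $2\{1-a(g)\}$. Hence $\mathcal L^*\le2(1-a^*)+2\lambda\epsilon$.

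Since $\mathcal L_{\rm align}(f)=2-2\,\mathbb E\|\mathbb E[f(V)\mid X]\|^2$, any two encoders satisfy

$$
|\mathcal L_{\rm align}(f)-\mathcal L_{\rm align}(\tilde f)|\le4\,\mathbb E\|f(V)-\tilde f(V)\|.
$$

Given $f$, an optimal coupling of $\mathbb P_f$ and $\mathbb P_0$ is a randomized assignment of views to centers. By Dvoretzky et al. (1951), a randomized assignment to finitely many values can be replaced by a deterministic one that gives each value the same mass under each of finitely many finite atomless measures. Apply this to the law of $V$ and to its multiples by the functions $\|f-c_z\|$. We obtain a balanced $g$ with $\mathbb E\|f(V)-c_{g(V)}\|=\mathcal W(\mathbb P_f,\mathbb P_0)$. Therefore

$$
\mathcal L(f)\ge2\{1-a(g)\}+(\lambda-4)\,\mathbb E\|f(V)-c_{g(V)}\|-2\lambda\epsilon .
$$

Finally, $Z_f\ne g(V)$ implies $\|f(V)-c_{g(V)}\|\ge1/\sqrt2$. Both claims follow. $\square$

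## B.2 Proof of Theorem 1

Almost surely, the range of $A_m$ is the smallest of the $M$ ranges containing $A_mX$. A view therefore identifies its augmentation, and its law has no atoms. So a labeling is a family $(g_m)$, where $g_m$ is a function of $\Pi_mX$ and $\Pi_m=\Pi_{\{m\}}$.

Let $\gamma$ be the standard Gaussian measure. We use the geometric Brascamp–Lieb inequality (Barthe, 1998) in the following form. If orthogonal projections $P_i$ satisfy $\sum_iP_i\preceq\rho\,\mathrm{Id}$ with $\rho>0$, and the event $E_i$ is determined by $P_ix$, then

$$
\gamma\Big(\bigcap_iE_i\Big)\le\prod_i\gamma(E_i)^{1/\rho}. \tag{2}
$$

The usual statement assumes a decomposition of the identity. It gives (2) after completing $\rho^{-1}\sum_i P_i$ with rank-one terms that carry the constant function $1$.

**Lemma 3.** *For nonempty $I\subseteq[M]$, put $\alpha_I(z\mid x)=|I|^{-1}\sum_{m\in I}\gamma(g_m=z\mid\Pi_IX=x)$. There is $s>0$, depending only on the augmentations and on $I$, such that*

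$$
\gamma(\text{the }g_m,\ m\in I,\text{ all coincide}\mid\Pi_IX=x)\le\max_z\alpha_I(z\mid x)^s .
$$

*Proof.* The ranges of the projections $\Pi_m-\Pi_I$, $m\in I$, have zero intersection. Their sum is therefore at most $\rho\,\mathrm{Id}$ for some $0<\rho<|I|$. Conditionally on $\Pi_IX=x$, inequality (2) and the arithmetic–geometric mean inequality bound the probability that all $g_m$ equal $z$ by $\alpha_I(z\mid x)^{|I|/\rho}$. Sum over $z$ and take $s=|I|/\rho-1$. $\square$

*Proof of (i).* Take an optimal partition in (1), and a nonzero $v_I\in C_I$ for each block. Let $\Psi_I$ be the continuous distribution function of $v_I^\top X$, and set $g_m=\lceil K'\Psi_I(v_I^\top X)\rceil$ for $m\in I$. This labeling is balanced, so $a^*\ge\kappa$.

Conversely, take any sequence of balanced labelings. Let $\Sigma(X)$ be the partition of $[M]$ according to the values $g_m$. Then

$$
a(g)=\mathbb E\sum_{I\in\Sigma(X)}(|I|/M)^2. \tag{3}
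$$

The law of $X$ is equivalent to $\gamma$, so a sequence of events has vanishing probability under one exactly when it does under the other. Balance gives $\mathbb P(g_m=z)\le M/K'$, and hence $\max_{m,z}\gamma(g_m=z)\to0$. If $C_I=\{0\}$, Lemma 3 shows that the labels in $I$ coincide with vanishing probability. Thus $\Sigma(X)$ is admissible with probability tending to one, and $\limsup a(g)\le\kappa$. So $a^*\to\kappa$, and Lemma 1 gives (i).

*Proof of (ii).* Lemma 1 provides $g$ with $a(g)\to\kappa$ and $\mathbb P\{Z_f\ne g(V)\}\to0$. By (3) and uniqueness, $\Sigma(X)=\Sigma^*$ with probability tending to one, also under $\gamma$. For $I\in\Sigma^*$, let $h_I(x)$ maximize $\alpha_I(\cdot\mid x)$. Lemma 3 implies

$$
\frac1{|I|}\sum_{m\in I}\gamma\{g_m=h_I(\Pi_IX)\}=\mathbb E_\gamma\max_z\alpha_I(z\mid\Pi_IX)\to1 .
$$

The same convergence holds under $\mathbb P$. The error bound follows because $\psi(h_I(\Pi_IX))$ has error at least $\beta_I$ for every $\psi$. $\square$

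# C Threshold Theorem

Views include their position, so we may subtract the background and assume $b=0$. A labeling is a family $(g_t)$, with $g_t$ a function of $X_{S_t}$. We write $\operatorname{avg}$ for a uniform average, and $C$ for constants that depend only on $J,K,p_1,\dots,p_K$.

## C.1 Attaining the Score

**Lemma 4.** *If $K'\beta(\mathsf P)$ is bounded, then $nK'(a^*-1/n)\ge\mathrm{score}(\mathsf P)-o(1)$.*

*Proof.* Put $\varepsilon=\beta(\mathsf P)$, and identify the groups with the integers $1,\dots,|\mathsf P|$. Let $\hat G_t$ be a Bayes rule for the group, chosen as the same function of the crop mean for every $t$. Set $\zeta_t=\hat G_t+\Phi(X_{u(t),1})$, using the first coordinate of the anchor pixel. Let $\Psi$ be the continuous distribution function of $\zeta_t$ for uniformly random $t$. Then $g_t=\lceil K'\Psi(\zeta_t)\rceil$ is balanced. Two crops with the same anchor agree with probability at least $1-2\varepsilon$.

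Now let $t,t'$ have different anchors $u,u'$. Fix a class $k$ in a group $G$ of total mass $p_G$. The set

$$
\mathcal X_k=\{x:\mathbb P_k(\hat G_t\ne G\mid X_{u(t)}=x)\le\sqrt\varepsilon\}
$$

does not depend on $t$. By Markov's inequality, $\mathbb P_k(X_u\in\mathcal X_k)\ge1-\sqrt\varepsilon/p_k$. Neither crop contains the other's anchor. So, given values of $X_u$ and $X_{u'}$ in $\mathcal X_k$, both rules are correct with probability at least $1-2\sqrt\varepsilon$.

In that case the two labels are obtained by applying $x\mapsto\lceil K'\Psi(G+\Phi(x_1))\rceil$ to the i.i.d. variables $X_u$ and $X_{u'}$. This map takes at most $K'(p_G+\varepsilon)+2$ values. By Cauchy–Schwarz,

$$
\mathbb P_k(g_t=g_{t'})\ge\frac{(1-2\sqrt\varepsilon)\,\mathbb P_k(X_u\in\mathcal X_k)^2}{K'(p_G+\varepsilon)+2}=\frac{1-o(1)}{K'p_G}.
$$

Averaging over $k$ gives $\{|\mathsf P|-o(1)\}/K'$. Hence

$$
a(g)\ge\frac{1-2\varepsilon}n+\frac{n-1}{n}\cdot\frac{|\mathsf P|-o(1)}{K'} .\qquad\square
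$$

## C.2 Agreement Decomposition

In Sections C.2–C.4, $g$ is any sequence of balanced labelings with $a(g)\ge1/n$.

Let $\mathcal T$ be a family of crops such that each pixel lies in at most a fraction $1/n$ of them. For families $F,W$ of square-integrable random vectors, with $F_t$ and $W_t$ determined by $X_{S_t}$, define

$$
\mathcal E_{k,\mathcal T}(F,W)=\frac1n\operatorname*{avg}_{t\in\mathcal T}\mathrm{Cov}_k(F_t,W_t)-\operatorname*{avg}_{t,t'\in\mathcal T}\mathrm{Cov}_k(F_t,W_{t'}).
$$

Here $\mathrm{Cov}_k(F_t,W_{t'})=\mathbb E_k[F_t^\top W_{t'}]-(\mathbb E_kF_t)^\top\mathbb E_kW_{t'}$. We write $\mathcal E_{k,\mathcal T}(F)$ when $W=F$, and drop $\mathcal T$ when it consists of all crops.

This symmetric form is positive semidefinite, by the variance drop argument of Madiman and Barron (2007). Indeed, the pixels are independent under $\mathbb P_k$, so there is an orthogonal Hoeffding decomposition $F_t=\sum_{D\subseteq S_t}F_{t,D}$. For $D\ne\emptyset$, at most a fraction $1/n$ of the $F_{t,D}$ are nonzero. Thus $\|\operatorname{avg}_tF_{t,D}\|^2\le n^{-1}\operatorname{avg}_t\|F_{t,D}\|^2$. Take expectations and sum over $D\neq\emptyset$.

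From now on $F_t=e_{g_t}$. Put $\pi_{k,t}=\mathbb E_kF_t$ and $\pi_k=\operatorname{avg}_t\pi_{k,t}$, and define

$$
\chi=K'\sum_kp_k\|\pi_k\|^2,\qquad\tilde\chi=K'\sum_kp_k\operatorname{avg}_t\|\pi_{k,t}\|^2\ \ge\chi .
$$

Balance means that $\sum_kp_k\pi_k(z)=1/K'$ for every $z$. Hence

$$
\chi\le\sum_z\max_k\pi_k(z)\le K. \tag{4}
$$

Since $a(g)=\mathbb E\|\operatorname{avg}_tF_t\|^2$ and $\mathrm{Cov}_k(F_t,F_t)=1-\|\pi_{k,t}\|^2$, we have the identity

$$
nK'\{a(g)-1/n\}=n\chi-\tilde\chi-nK'\sum_kp_k\mathcal E_k(F). \tag{5}
$$

The left side is nonnegative, so $\tilde\chi\le nK$.

## C.3 Reduction to Small Cores

We allow $\ell$ to be arbitrarily large compared with $K'$, so we first thin out the crops. Let $r=\min\{\ell,\lceil(1+\ell\Delta)\log K'\rceil\}$. Assumption 3 gives

$$
r\to\infty,\qquad \log r=o(\log K'),\qquad \ell\Delta/r\to0 .
$$

The set $B=\{\lfloor i\ell/r\rfloor:i\in\mathbb Z\}$ has period $\ell$, with $r$ points per period and gaps between $\ell/(2r)$ and $2\ell/r$. For an offset $o\in[\ell]^2$, put $\mathcal T_o=(o+B^2)\cap[J\ell]^2$. These families have the following properties.

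- Each has $N=nr^2$ members. A uniform $o$ followed by a uniform $t\in\mathcal T_o$ gives a uniform crop.
- Index $\mathcal T_o$ in order by $[Jr]^2$. Two of its crops meet exactly when their indices are at sup-distance less than $r$. Each pixel lies in at most $r^2$ of them, and grouping by anchor is the standard tiling.
- Let $C_t$ be the intersection of the $r^2$ crops of $\mathcal T_o$ with anchor $u(t)$. It is already the intersection of two opposite corner crops, and its sides are at most $2\ell/r$. By the preceding item, the cores $C_t$ of different anchors are disjoint.

We suppress dependence on $o$. Let $\langle\cdot\rangle$ denote the average over $k$ with weights $p_k$, over uniform $o$, and over independent uniform $t,t'\in\mathcal T_o$.

**Lemma 5.** *There are $[K']$-valued functions $h_{k,t}$ of $X_{C_t}$, depending on $t\in\mathcal T_o$ only through its anchor, such that the events $E_{k,t}=\{g_t\ne h_{k,t}\}$ satisfy*

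$$
\langle\mathbb P_k(E_{k,t})\rangle\le2nKN^4/K'=K'^{-1+o(1)} .
$$

*Proof.* Partition $\mathcal T_o$ according to the values $g_t$. Let $\mathcal B$ be the event that this is not the standard tiling. Let $\mathcal C$ be the event that two disjoint crops of $\mathcal T_o$ have equal labels. Outside $\mathcal C$, Lemma 2 applies to the blocks $I$, and $\sum|I|^2$ is an integer. Consequently, pointwise,

$$
\Big\|\operatorname*{avg}_{t\in\mathcal T_o}F_t\Big\|^2=\frac1{N^2}\sum_I|I|^2\le\frac1n-\frac{\mathbf 1_{\mathcal B}}{N^2}+\mathbf 1_{\mathcal C}.
$$

By convexity, the expectation of the left side, averaged over $o$, is at least $a(g)\ge1/n$. Thus $\langle\mathbb P_k(\mathcal B)\rangle\le N^2\langle\mathbb P_k(\mathcal C)\rangle$. Disjoint crops are independent under $\mathbb P_k$, so

$$
\mathbb P_k(\mathcal C)\le\sum_{t,t'\in\mathcal T_o}\pi_{k,t}^\top\pi_{k,t'}\le N\sum_{t\in\mathcal T_o}\|\pi_{k,t}\|^2 .
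$$

It follows that $\langle\mathbb P_k(\mathcal B)\rangle\le N^4\tilde\chi/K'\le nKN^4/K'$.

Fix an anchor and two opposite corner crops $t_-,t_+$ of its block. Under $\mathbb P_k$, their labels are independent given $X_{C_t}$. Let $h_{k,t}$ be the conditionally most likely value of $g_{t_-}$. Then $\mathbb P_k(g_{t_-}=h_{k,t})\ge\mathbb P_k(g_{t_-}=g_{t_+})\ge1-\mathbb P_k(\mathcal B)$. Outside $\mathcal B$, every label in the block equals $g_{t_-}$. Hence $\mathbb P_k(E_{k,t})\le2\mathbb P_k(\mathcal B)$. $\square$

Let $Q_t$ be the measure whose density is the minimum over $k$ of the densities of $X_{C_t}$ under $\mathbb P_k$. The means of these Gaussians are at distance at most $2\ell\Delta/r\to0$, so $Q_t$ has mass $1-o(1)$, uniformly in $o$ and $t$. For a core value $x$, let $\mathsf P_t(x)$ be the partition of the classes according to the values $h_{k,t}(x)$. Define

$$
\nu(\mathsf P)=\operatorname*{avg}_{o,t}Q_t\{x:\mathsf P_t(x)=\mathsf P\},\qquad
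\tilde\pi_k(z)=\operatorname*{avg}_{o,t}Q_t\{x:h_{k,t}(x)=z\}.
$$

The total mass of $\nu$ is at most $1$. Lemma 5 gives $\|\pi_k-\tilde\pi_k\|_1\to0$. Moreover, $\sum_z\max_k\mathbf 1\{h_{k,t}(x)=z\}=|\mathsf P_t(x)|$. Together with (4), these facts yield

$$
\chi\le\sum_{\mathsf P}\nu(\mathsf P)|\mathsf P|+o(1),\qquad
\|\pi_k-\pi_l\|_1\le2\,\nu\{\mathsf P\text{ separates }k,l\}+o(1). \tag{6}
$$

## C.4 The Price of Recording Classes

Put $\bar\beta(\mathsf P)=\min\{\beta(\mathsf P),nK/K'\}$.

**Lemma 6.** *We have $n\sum_kp_k\mathcal E_k(F)\ge2\sum_{\mathsf P}\nu(\mathsf P)\bar\beta(\mathsf P)-o(1/K')$.*

The proof tests $\mathcal E$ against the errors that no classifier can avoid, and shows that different crops rarely make these errors together.

*Proof.* **Step 1: weights on the ambiguous crops.** Let $S_t^\circ=S_t\setminus C_t$ and fix a nontrivial partition $\mathsf P$. For $G\in\mathsf P$, let $m_G$ be the sum over $k\in G$ of $p_k$ times the density of $X_{S_t^\circ}$ under $\mathbb P_k$. Let $m_{(1)}\ge m_{(2)}$ be the two largest of the $m_G$ at each point. The Bayes error based on $S_t^\circ$ is

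$$
\beta^\circ=\int\Big(\sum_Gm_G-m_{(1)}\Big)\ge\beta(\mathsf P)>0.
$$

For $k\in G$, define

$$
\varphi^{\mathsf P}_{k,t}=\frac{\bar\beta(\mathsf P)}{\beta^\circ}\min\Big\{1,\frac{m_{(2)}}{m_G}\Big\}\in[0,1].
$$

For the trivial partition, put $\varphi^{\mathsf P}_{k,t}=0$. These weights are functions of likelihood ratios, so they depend only on the mean of the pixels in $S_t^\circ$.

We have $\sum_G\min(m_G,m_{(2)})=\sum_Gm_G-m_{(1)}+m_{(2)}$, and omitting one term of the sum on the left removes at most $m_{(2)}$. Also $\int m_{(2)}\le\beta^\circ$. Write $G(k)$ for the group of $k$. Then every rule $\hat G$ based on $X_{S_t^\circ}$, possibly abstaining, satisfies

$$
\sum_kp_k\mathbb E_k\big[\varphi^{\mathsf P}_{k,t}\mathbf 1\{\hat G\ne G(k)\}\big]\ge\bar\beta(\mathsf P),
\qquad\text{while}\qquad\sum_kp_k\mathbb E_k\varphi^{\mathsf P}_{k,t}\le2\bar\beta(\mathsf P). \tag{7}
$$

Let $\varphi_{k,t}$ be the weight for the partition $\mathsf P=\mathsf P_t(X_{C_t})$, and let $\varphi^+_{k,t}=\max_{\mathsf P}\varphi^{\mathsf P}_{k,t}$. By (7), $\mathbb E_k\varphi^+_{k,t}\le C/K'$.

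Given $X_{C_t}=x$, the label $g_t$ defines a rule for $\mathsf P_t(x)$: output the group on which $h_{k,t}(x)=g_t$, and abstain if there is none. In class $k$, this rule fails exactly on $E_{k,t}$. Under $\mathbb P_k$, the variable $X_{C_t}$ is independent of $X_{S_t^\circ}$, and its law dominates $Q_t$. Integrating (7) against $Q_t$ therefore gives

$$
\omega:=\big\langle\mathbb E_k[\varphi_{k,t}\mathbf 1_{E_{k,t}}]\big\rangle\ge\sum_{\mathsf P}\nu(\mathsf P)\bar\beta(\mathsf P). \tag{8}
$$

**Step 2: simultaneous errors are negligible.** We claim that

$$
\big\langle\mathbb E_k[\varphi^+_{k,t}\mathbf 1_{E_{k,t'}}]\big\rangle=o(1/K'). \tag{9}
$$

Fix $\eta\in(0,1)$. The gaps of $B$ are at least $\ell/(2r)$, so the pairs with $\|t-t'\|_\infty\le\eta\ell$ form a fraction at most $(4\eta+1/r)^2$ of all pairs. They contribute at most $C(4\eta+1/r)^2/K'$.

For every other pair, $|S_t^\circ\setminus S_{t'}|\ge\eta\ell^2-4\ell^2/r^2$. So eventually $\vartheta:=|S_t^\circ\cap S_{t'}|/|S_t^\circ|\le1-\eta/2$. Regard $\varphi^+_{k,t}$ as a function of the standardized pixel mean on $S_t^\circ$. Conditioning on $X_{S_{t'}}$ applies to this function the Ornstein–Uhlenbeck operator with correlation $\sqrt\vartheta$. That operator is a contraction from $L^{1+\vartheta}$ to $L^2$ of Gaussian measure (Nelson, 1973). Since $0\le\varphi^+_{k,t}\le1$,

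$$
\big\|\mathbb E_k[\varphi^+_{k,t}\mid X_{S_{t'}}]\big\|_{L^2}\le\|\varphi^+_{k,t}\|_{L^{2-\eta/2}}\le(C/K')^{1/(2-\eta/2)} .
$$

The event $E_{k,t'}$ is determined by $X_{S_{t'}}$. By Cauchy–Schwarz, Jensen's inequality and Lemma 5, these pairs contribute at most

$$
(C/K')^{1/(2-\eta/2)}\,K'^{-1/2+o(1)}=o(1/K').
$$

Letting $\eta\to0$ proves (9).

**Step 3: testing the quadratic form.** By convexity of the variance, $\mathcal E_k(F)\ge\operatorname{avg}_o\mathcal E_{k,\mathcal T_o}(F)$. Fix $k$ and $o$, write $\mathcal E=\mathcal E_{k,\mathcal T_o}$, and set

$$
H_t=e_{h_{k,t}},\qquad R_t=F_t-H_t,\qquad W_t=\varphi_{k,t}R_t .
$$

The family $H$ consists of $n$ independent vectors, each repeated $r^2$ times, so $\mathcal E(H)=0$. Positive semidefiniteness now gives

$$
\mathcal E(F)=\mathcal E(R)\ge2\mathcal E(W,R)-\mathcal E(W).
$$

We have $\|R_t\|^2=2\cdot\mathbf 1_{E_{k,t}}$ and $\varphi_{k,t}^2\le\varphi_{k,t}$. Hence

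$$
\langle\mathcal E(W)\rangle\le n^{-1}\langle\mathbb E_k\|W_t\|^2\rangle\le2\omega/n.
$$

The expression $\langle\mathcal E(W,R)\rangle$ contains three kinds of terms.

- The main term is $n^{-1}\langle\mathbb E_k[W_t^\top R_t]\rangle=2\omega/n$.
- The products of means satisfy $|(\mathbb E_kW_t)^\top\mathbb E_kR_s|\le(C/K')\,\mathbb P_k(E_{k,s})$ for $s\in\{t,t'\}$. They average to $o(1/K')$ by Lemma 5.
- The cross moments satisfy $|\mathbb E_k[W_t^\top R_{t'}]|\le2\,\mathbb E_k[\varphi^+_{k,t}\mathbf 1_{E_{k,t'}}]$. They average to $o(1/K')$ by (9).

Thus $\langle\mathcal E(F)\rangle\ge2\omega/n-o(1/K')$, and (8) completes the proof. $\square$

## C.5 Proof of Theorem 2

Let $s^*=\max_{\mathsf P}\mathrm{score}(\mathsf P)$. The trivial partition shows that $s^*\ge n-1>0$, so every maximizer has $K'\beta(\mathsf P)\le nK$. By Lemma 4,

$$
nK'(a^*-1/n)\ge s^*-o(1).
$$

Take any balanced $g$ with $a(g)\ge a^*-o(1/K')$. Then $a(g)\ge1/n$ eventually, so Sections C.2–C.4 apply. Combining (5), the bound $\tilde\chi\ge\chi$, Lemma 6 and (6), we obtain

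$$
\begin{aligned}
s^*-o(1)\le nK'\{a(g)-1/n\}
&\le(n-1)\chi-2K'\sum_{\mathsf P}\nu(\mathsf P)\bar\beta(\mathsf P)+o(1)\\
&\le\sum_{\mathsf P}\nu(\mathsf P)\big\{(n-1)|\mathsf P|-2K'\bar\beta(\mathsf P)\big\}+o(1)\\
&\le s^*+o(1).
\end{aligned} \tag{10}
$$

For the last step, each expression in braces either equals $\mathrm{score}(\mathsf P)$ or is negative, and $\nu$ has mass at most $1$. Hence $nK'(a^*-1/n)=s^*+o(1)$, and Lemma 1 gives (i).

For (ii), Lemma 1 provides such a $g$ with $\mathbb P\{Z_f\ne g(V)\}\to0$. It therefore suffices to study the laws $\pi_k$. Every inequality in (10) is an equality up to $o(1)$. For $\mathsf P\ne\mathsf P^*$, the expression in braces stays below $s^*$ by a fixed margin. It follows that $\nu(\mathsf P^*)\to1$ and $\chi\to|\mathsf P^*|$.

By (6), $\|\pi_k-\pi_l\|_1\to0$ within each group of $\mathsf P^*$. Choose one class $k_G$ from each group. For distinct groups $G_1,G_2$, inequality (4) now gives

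$$
\chi\le\sum_z\max_G\pi_{k_G}(z)+o(1)\le|\mathsf P^*|-\sum_z\min\{\pi_{k_{G_1}}(z),\pi_{k_{G_2}}(z)\}+o(1).
$$

The last sum must tend to $0$, which means that the total variation distance tends to $1$. The limit of the error follows from $\mathrm{Err}(f)=1-\sum_z\max_kp_k\pi_k(z)+o(1)$. $\square$

## C.6 Proof of Corollary 1

(a) The two scores are $2(n-1)-2K'\beta$ and $n-1$.

(b) Put $D_{kl}=\ell\|\theta_k-\theta_l\|$. For nontrivial $\mathsf P$, let $D$ be the smallest $D_{kl}$ over the pairs it separates. A two-point test and the nearest-mean rule give

$$
2(\min_kp_k)\,\Phi(-D/2)\le\beta(\mathsf P)\le K\,\Phi(-D/2).
$$

By the Gaussian tail estimate and Assumption 3, $K'\beta(\mathsf P)=K'^{1+o(1)}e^{-D^2/8}$. This tends to infinity if $\mathsf P$ separates a pair with $\rho_{kl}<1$, and to zero otherwise. Among partitions that separate no such pair, the connected components form the unique one with the most groups.

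(c) It suffices to prove that $K'\beta(\mathsf P)\to\mathrm{cut}_w(\mathsf P)$. With $x_k=p_k\mu_k$, the two relevant integrands are

$$
\sum_kx_k-\max_{G\in\mathsf P}\sum_{k\in G}x_k
\qquad\text{and}\qquad
\sum_{\{k,l\}\text{ separated}}\min(x_k,x_l).
$$

Both are Lipschitz in $x$, and they coincide when at most two coordinates are nonzero. Their difference is therefore at most $C$ times the third largest $x_k$. Finiteness of $w_{kl}$ implies $D_{kl}^2\ge\{8-o(1)\}\log K'$. So, for distinct $j,k,l$,

$$
\int\min(\mu_j,\mu_k,\mu_l)\le\int(\mu_j\mu_k\mu_l)^{1/3}=e^{-(D_{jk}^2+D_{kl}^2+D_{jl}^2)/18}\le K'^{-4/3+o(1)} .
$$

The two integrals thus differ by $o(1/K')$. $\square$

## C.7 Proof of Proposition 1

We follow the spectral argument of HaoChen et al. (2021). The operator $T\psi(V)=\mathbb E[\psi(V')\mid V]$ is self-adjoint on $L^2$, with $0\preceq T\preceq\mathrm{Id}$. Under the constraint, $\mathcal L_{\rm align}(f)=2d^*-2\operatorname{tr}(\Pi T)$, where $\Pi$ projects onto the span of the coordinates of $f$. Positive semidefiniteness of $\mathcal E_k$ gives

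$$
\mathbb E[\psi(V)\psi(V')]\le\sum_kp_k\{\mathbb E_k\psi(V)\}^2+\frac1n\mathbb E\psi(V)^2 .
$$

Hence the spectral subspace $\mathcal H$ of $T$ for the interval $(1/n,1]$ has dimension at most $K$.

The eigenvalue $1/n$ has infinite multiplicity. Indeed, for an anchor $u$, the function $\mathbf 1\{u\in S_t\}\phi(X_u)$ is an eigenfunction whenever $\mathbb E_k\phi(X_u)=0$ for all $k$. So for $d^*\ge K$ the maximum of $\operatorname{tr}(\Pi T)$ is attained, and the range of every maximizer contains $\mathcal H$.

Let $\hat Y$ be the Bayes rule for $Y$. The quadratic form of $\mathrm{Id}-T$, summed over the coordinates of $e_{\hat Y(V)}$, equals $\mathbb P\{\hat Y(V)\ne\hat Y(V')\}\le2\beta$. The coordinatewise projection of $e_{\hat Y}$ onto $\mathcal H$ is a linear function of $f$, and its mean squared error is at most $2\beta/(1-1/n)\le8\beta/3$. Whenever the largest coordinate of this projection is not the one indexed by $\hat Y$, the squared error is at least $1/2$. The resulting linear probe has error at most $\beta+16\beta/3\le7\beta$. $\square$
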